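\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BC}{\mathbb C}
\newcommand{\BN}{\mathbb N}
\newcommand{\BR}{\mathbb R}
\newcommand{\BT}{\mathbb T}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}

\title{Polarization with Consecutive Jumps in Dynamical Sampling:\\
A Quadratic Worst-Case Lower Bound below Redundancy Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beinert and Hasannasab recover every signal in $\BC^d$ up to global phase
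from a full-spark dynamical frame of length $L$ by polarizing all pairs of
frame coefficients at most $J+1$ time steps apart. Their guarantees use at
least of order $d^2$ samples, although $L=2d-2$ and $J=0$ are enough for
almost every system. We show that the quadratic order cannot be improved, for
this scheme and under the full-spark assumption alone, at any fixed redundancy
$2\le L/d<4$. More precisely, for $d\le L\le 4d-16\sqrt{(J+2)d}$, we construct
a unitary system whose entire orbit has full spark and two non-zero orthogonal
signals with the same samples. If full spark is relaxed to the requirement
that every fraction $1/4+o(1)$ of the frame spans, the construction gives
ambiguities for $J=0$ and even $d\ge8$ up to the length $d^2/4-d/2+1$, which
is within $d$ of their sufficient length. Finally, if full spark is replaced
by a non-degenerate spectrum, the worst-case length for $J=0$ is exactly
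$\binom d2+1$.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal of which only the magnitudes of some linear
measurements are known. For measurement vectors in general position, the
problem is well understood: $2d-1$ generic vectors suffice in $\BR^d$
\cite{BCE06}, and $4d-4$ generic vectors suffice in $\BC^d$ \cite{CEHV15}. In
dynamical sampling \cite{ACMT17}, the measurement vectors are not at our
disposal. They form the orbit $\phi,A\phi,A^2\phi,\dots$ of a sampling vector
$\phi\in\BC^d$ under a matrix $A\in\BC^{d\times d}$, which models the
evolution of the signal. One therefore looks for properties of the orbit that
guarantee the recovery of every signal.

Beinert and Hasannasab \cite{BH21} obtained such guarantees by letting nearby
time steps interfere. For fixed $\alpha_1,\alpha_2\in\BR$ with
$\alpha_1-\alpha_2\notin\pi\BZ$, they consider the samples
\begin{equation}\label{eq:samples}
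  M_{L,J}(x):=
  \bigl\{|\langle x,A^\ell\phi\rangle|\bigr\}_{\ell=0}^{L-1}
  \cup
  \bigl\{|\langle x,A^\ell(\phi+\e^{\I\alpha_s}A^j\phi)\rangle|
  \bigr\}_{\ell=0,\,s=1,\,j=1}^{L-2,\,2,\,J+1}.
\end{equation}
With these $L+2(L-1)(J+1)$ numbers, a relative phase can jump over $J$
consecutive vanishing coefficients. If $\{A^\ell\phi\}_{\ell=0}^{L-1}$ has
full spark, they prove that every $x$ is determined up to global phase for
$J=0$ and $L\ge d^2/4+d/2$, and also for $L\ge d+(d+1)^2/(4(J+1))$. Longer
jumps thus shorten the frame, but the number of samples remains at least
quadratic in $d$. Their proof only counts zeros and makes no use of the
dynamics. Since $6d-8$ of the samples \eqref{eq:samples} are enough for almost
every system, see Proposition~\ref{prop:generic}, one may suspect that the
orbit structure makes the long jumps superfluous as soon as $L\ge 2d$.

Our main result, Theorem~\ref{thm:main}, shows that this is not so. Whenever
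\[
  d\le L\le 4d-16\sqrt{(J+2)d},
\]
there is a unitary system whose entire orbit has full spark, but for which two
non-zero orthogonal signals have the same samples. At every fixed redundancy
$2\le L/d<4$, a guarantee covering all full-spark dynamical frames hence needs
jumps of order $d$ and a number of samples \eqref{eq:samples} of order $d^2$.
In this range, the result of \cite{BH21} is optimal up to a constant factor.
We also prove quadratic lower bounds on the length $L$ under two other
hypotheses. For $J=0$, the leading term $d^2/4$ is necessary for frames of
which every fraction $1/4+o(1)$ spans (Theorem~\ref{thm:quarter}), and the
exact worst-case length for non-degenerate spectra is $\binom d2+1$
(Theorem~\ref{thm:nondeg}). We do not decide whether some linear length
suffices for all full-spark dynamical frames when $J=0$; the threshold lies
between $4d-O(\sqrt d)$ and $\lceil d^2/4+d/2\rceil$.

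Other results on phase retrieval in dynamical sampling concern different
samples. Real signals are treated via the complement property in \cite{AKT20},
and sharp sample numbers for real spectra have recently been found in
\cite{Raj26}. For complex signals, $d^2$ unpolarized samples suffice if the
products $\lambda_i\bar\lambda_j$ of the eigenvalues are pairwise distinct
\cite{BH23}. Schr\"odinger evolutions on graphs are studied in \cite{JM26}.
For Fourier measurements, a linear number of interference samples is enough
\cite{Bei17}. The same holds for full-spark frames if one polarizes along the
edges of an expander graph \cite{ABFM14}, so our lower bound is a statement
about the consecutive jumps in \eqref{eq:samples}. We are not aware of
published lower bounds for this scheme.

The construction has two steps. First, we place the eigenvalues on two level
sets of a Blaschke product. Such sets are familiar as spectra of Clark's
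unitary operators \cite{Cla72}. Each of them carries a train of separated
pulses, and the two trains differ only in the phases of the pulses. Second, we
show that no exponential sum with these nodes has many zeros, which allows us
to complete the nodes to a full-spark system. For this, we differentiate with
respect to the coefficients of the characteristic polynomial, an idea borrowed
from the study of Seshadri constants at very general points \cite{EKL95}, and
apply a linear Cauchy--Davenport inequality \cite{HLX02}. The example for
non-degenerate spectra uses trinomials, which are a known source of
recurrences with quadratically many zeros \cite{BB95}.

Section~\ref{sec:prelim} collects the required facts on polarized samples and
on products of subspaces. The pulse trains are constructed in
Section~\ref{sec:pulses} and embedded into full-spark dynamical frames in
Section~\ref{sec:spark}. In Section~\ref{sec:limits}, we derive the lower
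bounds.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, the inner product is linear in its first argument, $\BT$
is the unit circle, and $[s,t]$ is an interval of integers. The family
$\{A^\ell\phi\}_{\ell=0}^{L-1}$ is a \emph{dynamical frame} if it spans
$\BC^d$. A family of at least $d$ vectors has \emph{full spark} if any $d$ of
its members form a basis. Given signals $x$ and $y$, we denote their
\emph{coefficient sequences} by
\[
  u_\ell:=\langle x,A^\ell\phi\rangle
  \qquad\text{and}\qquad
  v_\ell:=\langle y,A^\ell\phi\rangle .
\]

\subsection{Polarized Samples and Gaps}

We regard \eqref{eq:samples} as an indexed family and say that $M_{L,J}$
\emph{recovers every signal} if $M_{L,J}(x)=M_{L,J}(y)$ implies $y=\omega x$
for some $\omega\in\BT$. Our point of comparison is the following result.

\begin{theorem}[Recovery under full spark, {\cite[Section~5]{BH21}}]
\label{thm:BH}
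Let $\{A^\ell\phi\}_{\ell=0}^{L-1}$ be a full-spark frame for $\BC^d$. Then
$M_{L,J}$ recovers every signal in each of the following cases:
\begin{enumerate}
\item[(i)] $J=0$ and $L\ge d^2/4+d/2$;
\item[(ii)] $0\le J\le d-2$ and $L\ge d+(d+1)^2/(4(J+1))$.
\end{enumerate}
\end{theorem}

If $M_{L,J}(x)=M_{L,J}(y)$, then the Casoratian of the coefficient sequences
vanishes:
\begin{equation}\label{eq:cas}
  W_\ell:=u_\ell v_{\ell+1}-u_{\ell+1}v_\ell=0\qquad(0\le\ell\le L-2).
\end{equation}
This is clear if $u_\ell u_{\ell+1}=0$, because $u$ and $v$ have the same
zeros in $[0,L-1]$. Otherwise, polarization \cite[Section~2.1]{BH21} gives
$\bar u_\ell u_{\ell+1}=\bar v_\ell v_{\ell+1}$, and we divide by
$|u_\ell|^2=|v_\ell|^2$. In the opposite direction, all our ambiguities come
from the next observation.

\begin{lemma}[Gaps]\label{lem:gaps}
Let $L\ge2$, and let $[0,L+J-1]$ be partitioned into intervals. Assume that
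$v=\omega u$ on each interval, with some $\omega\in\BT$ depending on the
interval, and that each interval except the first begins with $J+1$ common
zeros of $u$ and $v$. Then
\begin{equation}\label{eq:filters}
  |\langle x,A^\ell h(A)\phi\rangle|=|\langle y,A^\ell h(A)\phi\rangle|
  \qquad(0\le\ell\le L-2,\ h\in\BC[z],\ \deg h\le J+1).
\end{equation}
In particular, $M_{L,J}(x)=M_{L,J}(y)$.
\end{lemma}

\begin{proof}
Let $\omega$ belong to the interval containing $\ell$. An index in
$[\ell,\ell+J+1]$ that lies in a later interval is among the first $J+1$
indices of that interval and is thus a common zero. Hence $v=\omega u$ on all
of $[\ell,\ell+J+1]$, which gives \eqref{eq:filters}. The samples
\eqref{eq:samples} correspond to $h=1$, $h=z$, and $h=1+\e^{\I\alpha_s}z^j$.
\end{proof}

\subsection{Products of Subspaces}

Let $K/F$ be a field extension. For $F$-subspaces $S,T\subseteq K$, we write
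$ST$ for the $F$-span of the products $st$ with $s\in S$ and $t\in T$. We need
a special case of the linear Kneser theorem, whose short proof we recall.

\begin{lemma}[Linear Cauchy--Davenport inequality, \cite{HLX02}]\label{lem:CD}
Let $K/F$ have finite degree $N$ and no intermediate field other than $F$ and
$K$. Then all non-zero $F$-subspaces $S,T\subseteq K$ satisfy
\[
  \dim ST\ge\min\{N,\ \dim S+\dim T-1\}.
\]
\end{lemma}

\begin{proof}
We use induction on $\dim T$. After scaling, we have $1\in T$. The cases
$\dim T=1$ and $S=K$ are trivial. Otherwise, $\{t\in K:tS\subseteq S\}$ is an
intermediate field different from $K$, so it equals $F$ and does not contain
$T$. Hence there is an $s\in S$ with $sT\not\subseteq S$. The spaces
$S':=S+sT$ and $T':=T\cap s^{-1}S$ satisfy $1\in T'\subsetneq T$,
$S'T'\subseteq ST$, and $\dim S'+\dim T'=\dim S+\dim T$. Applying the
induction hypothesis to $S'$ and $T'$ yields the claim.
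\end{proof}

\section{Pulse Trains from Blaschke Products}\label{sec:pulses}

For integers $n>k\ge1$, we put $N:=n+k$ and consider the lacunary polynomials
\begin{equation}\label{eq:p}
  p_\theta(z):=z^nb(z)-\theta a(z)
  \qquad\text{with}\qquad
  a(z)=\sum_{j=0}^ka_jz^j,\quad b(z)=\sum_{j=0}^kb_jz^j .
\end{equation}
We call the pair $(a,b)$ \emph{admissible} if $b_k\ne0$, if all zeros of $b$
lie in the open unit disc, and if $a_j=\overline{b_{k-j}}$ for all $j$. In
this case, $a(0)\ne0$, and $z^nb/a$ is a Blaschke product of degree $N$. Its
argument increases strictly along $\BT$, by $2\pi N$ in total. For every
$\theta\in\BT$, the polynomial $p_\theta$ therefore has $N$ simple zeros, all
of them on $\BT$. We denote this zero set by $\Lambda_\theta$. Being level
sets, the $\Lambda_\theta$ are pairwise disjoint.

The exponential sums
\begin{equation}\label{eq:c}
  c_\ell(\theta):=\sum_{\lambda\in\Lambda_\theta}
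  \frac{b(\lambda)^m}{p_\theta'(\lambda)}\,\lambda^\ell
  \qquad(\ell\in\BZ)
\end{equation}
thus have no node in common for different $\theta$. For a suitable exponent
$m$, their magnitudes nevertheless agree for a long time.

\begin{theorem}[Pulse trains]\label{thm:pulses}
Let $k\ge1$, $m\ge2$, $J\ge0$, and $n:=(m-1)k+J+2$. If $(a,b)$ is admissible
and $\theta\in\BT$, then
\begin{enumerate}
\item[(i)] $c_{qn+r}(\theta)=0$ for $0\le q\le m$ and $0\le r\le J$;
\item[(ii)] $c_{qn+r}(\theta)=\theta^q\,c_{qn+r}(1)$ for $0\le q\le m$ and
  $0\le r\le n+J$;
\item[(iii)] $c_\ell(\theta)=\theta^{-1}c_\ell(1)$ for $-n\le\ell<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $N=n+k=mk+J+2$. For $0\le q\le m$ and $r\ge0$, the polynomial
$f:=z^ra^qb^{m-q}$ has degree at most $r+mk$. Since
$\lambda^nb(\lambda)=\theta a(\lambda)$ on $\Lambda_\theta$, the residue
theorem gives
\begin{equation}\label{eq:integral}
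  \theta^{-q}c_{qn+r}(\theta)
  =\sum_{\lambda\in\Lambda_\theta}\frac{f(\lambda)}{p_\theta'(\lambda)}
  =\frac1{2\pi\I}\oint_{|z|=R}\frac{f(z)}{p_\theta(z)}\,\mathrm dz
  \qquad(R>1).
\end{equation}
If $r\le J$, then $\deg f\le N-2$, and letting $R\to\infty$ proves (i). If
$r\le n+J$, then $\deg(af)\le 2N-2$, so that
\[
  \frac f{p_\theta}-\frac f{p_1}=\frac{(\theta-1)\,af}{p_\theta\,p_1}
  =O(|z|^{-2})\qquad(z\to\infty).
\]
The integral in \eqref{eq:integral} is then independent of $\theta$, which is
(ii).

For $-n\le\ell<0$, the function $z^\ell b^m/p_\theta$ is $O(|z|^{-2})$ at
infinity, so its residues sum to zero. Hence $c_\ell(\theta)$ is the residue
of $-z^\ell b^m/p_\theta$ at the origin. There we have
$-1/p_\theta=1/(\theta a)+O(z^n)$, and the error term does not contribute
because $\ell+n\ge0$. This proves (iii).
\end{proof}

\begin{example}
Let $k=1$, $m=2$, $J=0$, and $b=z-\beta$, $a=1-\beta z$ with $0<\beta<1$. The
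sequence \eqref{eq:c} obeys the recurrence
$c_{\ell+4}=\beta c_{\ell+3}-\theta\beta c_{\ell+1}+\theta c_\ell$, and its
entries $c_0,\dots,c_8$ are
\[
  0,\quad 1,\ -\beta,\quad 0,\quad -\theta\beta,\ \theta,\quad 0,\quad
  \theta^2\beta^2,\ \theta^2(\beta^3-2\beta).
\]
The parameter $\theta$ changes the phase only across the zeros.
\end{example}

For nodes $\lambda_0,\dots,\lambda_{d-1}\in\BT$, we call
\begin{equation}\label{eq:system}
  A:=\diag(\bar\lambda_0,\dots,\bar\lambda_{d-1}),\qquad
  \phi:=(1,\dots,1)^{\mathrm T}
\end{equation}
the associated \emph{unitary system}. Its coefficient sequences are the
exponential sums $u_\ell=\sum_jx_j\lambda_j^\ell$.

\begin{corollary}[Orthogonal ambiguities]\label{cor:amb}
In the setting of Theorem~\ref{thm:pulses}, let $\theta\ne1$, and let the
nodes of a unitary system be distinct and include
$\Lambda_1\cup\Lambda_\theta$. Then there are non-zero orthogonal signals $x$
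and $y$ that satisfy \eqref{eq:filters} for every $L\le(m+2)n+1$.
\end{corollary}

\begin{proof}
Put $x_j:=\lambda_j^{-n}b(\lambda_j)^m/p_1'(\lambda_j)$ if
$\lambda_j\in\Lambda_1$, and $x_j:=0$ otherwise. Define $y$ in the same way
from $p_\theta$ and $\Lambda_\theta$. These vectors are non-zero, have
disjoint supports, and satisfy $u_\ell=c_{\ell-n}(1)$ and
$v_\ell=c_{\ell-n}(\theta)$. We partition $[0,(m+2)n+J]$ into the intervals
beginning at $0,n,\dots,(m+1)n$. By Theorem~\ref{thm:pulses}, we have
$v=\theta^{q-1}u$ on the interval beginning at $qn$, and for $q\ge1$ its first
$J+1$ indices are common zeros. Now apply Lemma~\ref{lem:gaps} with
$L=(m+2)n+1$.
\end{proof}

\section{Full-Spark Completions}\label{sec:spark}

The orbit with the nodes $\Lambda_1\cup\Lambda_\theta$ does not have full
spark, because $p_1p_\theta$ has few terms when $n$ is large. We repair this
by adding further nodes. The dimension needed is governed by the largest
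number of zeros of an exponential sum with the original nodes. To bound this
number, we first treat the coefficients in \eqref{eq:p} as independent
indeterminates. For arbitrary $n>k\ge1$, we write
\[
  F:=\BC(a_0,\dots,a_k,b_0,\dots,b_k),\qquad p:=z^nb-a\in F[z],\qquad
  Z:=\frac{(N+3k)^2}{4k}.
\]

\begin{lemma}[No intermediate fields]\label{lem:field}
The ring $K:=F[z]/(p)$ is a field of degree $N$ over $F$, and there is no
intermediate field other than $F$ and $K$.
\end{lemma}

\begin{proof}
The polynomial $p$ equals $-a_0$ plus terms free of $a_0$. It is thus
irreducible as a polynomial in all variables and, by Gauss's lemma, in $F[z]$.
Let $\lambda\in K$ be the class of $z$. Eliminating $a_0$ by means of
$p(\lambda)=0$, we find $K=\BC(\lambda,a_1,\dots,a_k,b_0,\dots,b_k)$. These
$2k+2$ generators are algebraically independent, since $K$ has transcendence
degree $2k+2$ over $\BC$. The polynomial
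\[
  \frac{p(z)}{z-\lambda}=\frac{p(z)-p(\lambda)}{z-\lambda}
\]
equals $-a_1$ plus terms free of $a_0$ and $a_1$. By the same argument, it is
irreducible in $K[z]$.

Now let $F\subseteq H\subsetneq K$ be a field. The minimal polynomial of
$\lambda$ over $H$ has degree at least two, is divisible by $z-\lambda$ in
$K[z]$, and divides $p$. It therefore has degree $N$, which means $H=F$.
\end{proof}

\begin{theorem}[Spanning by monomials]\label{thm:monomials}
For every finite set $E\subset\BN_0$ with $|E|\ge Z$, the monomials $z^\ell$
with $\ell\in E$ span $F[z]/(p^2)$ over $F$.
\end{theorem}

\begin{proof}
Let $P:=\Span_F\{z^\ell:\ell\in E\}\subset F[z]$, and let $\lambda\in K$ be
the class of $z$. We filter $P$ by the powers of $p$ and define the
$F$-subspaces
\[
  S_i:=\{g(\lambda):g\in F[z],\ p^ig\in P\}\subseteq K\qquad(i\ge0).
\]
The space $S_i$ is isomorphic to $(P\cap(p^i))/(P\cap(p^{i+1}))$. Hence
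\begin{equation}\label{eq:sum}
  |E|=\sum_{i\ge0}\dim S_i,
\end{equation}
and the image of $P$ in $F[z]/(p^2)$ has dimension $\dim S_0+\dim S_1$.

Let $\partial$ be one of the derivations $\partial/\partial a_j$ and
$\partial/\partial b_j$, acting on $F[z]$ coefficientwise. Since $P$ is
spanned by monomials, we have $\partial P\subseteq P$. Thus $p^{i+1}g\in P$
implies
\[
  \partial(p^{i+1}g)=p^i\bigl((i+1)\,g\,\partial p+p\,\partial g\bigr)\in P,
\]
and so $g(\lambda)\,(\partial p)(\lambda)\in S_i$. The derivatives
$\partial p$ are $-z^j$ and $z^{n+j}$ with $0\le j\le k$. We conclude that
\begin{equation}\label{eq:growth}
  S_{i+1}T\subseteq S_i
  \qquad\text{for}\qquad
  T:=\Span_F\{1,\lambda,\dots,\lambda^k,\lambda^n,\dots,\lambda^{n+k-1}\}.
\end{equation}
The exponents occurring in $T$ are distinct and smaller than $N$, so
$\dim T=2k+1$. Since $1\in T$, the spaces $S_i$ are decreasing. It therefore
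suffices to prove $S_1=K$.

Assume that $\dim S_1\le N-1$, and let $S_1,\dots,S_t$ with $t\ge0$ be the
non-zero spaces of positive index. For $1\le i<t$, Lemmas~\ref{lem:CD}
and~\ref{lem:field} together with \eqref{eq:growth} give
\[
  N>\dim S_i\ge\min\{N,\ \dim S_{i+1}+2k\}.
\]
Hence $\dim S_i\le N-1-2k(i-1)$ for $1\le i\le t$. Inserting this into
\eqref{eq:sum}, we obtain
\[
  |E|\le N+t\,(N+k-1-kt)\le N+\frac{(N+k-1)^2}{4k}<\frac{(N+3k)^2}{4k},
\]
which contradicts $|E|\ge Z$.
\end{proof}

Next, we split the double zeros of $p^2$ into two level sets and move the
parameters to the admissible range.

\begin{corollary}[Few zeros]\label{cor:zeros}
For all $n>k\ge1$, there are an admissible pair $(a,b)$ and a number
$\theta\in\BT\setminus\{1\}$ such that the generalized Vandermonde matrix
$(\lambda^\ell)_{\lambda\in\Lambda_1\cup\Lambda_\theta,\,\ell\in E}$ has rank
$2N$ for every finite $E\subset\BN_0$ with $|E|\ge Z$.
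\end{corollary}

\begin{proof}
Fix $E$, and consider the $2N\times|E|$ matrix whose columns are the
coefficient vectors of the remainders of $z^\ell$, $\ell\in E$, modulo
$p_1p_\theta$. Its entries are polynomials in the $a_j$, the $b_j$, $\theta$,
and $b_k^{-1}$. For $\theta=1$, it has rank $2N$ over $F$ by
Theorem~\ref{thm:monomials}. Some minor of order $2N$, multiplied by a power
of $b_k$, is hence a non-zero polynomial $\Delta_E(a,b,\theta)$.

The substitution $a_j=\overline{b_{k-j}}$ turns $\Delta_E$ into a polynomial
in $\operatorname{Re}b_j$, $\operatorname{Im}b_j$, and $\theta$. This is an
invertible linear change of variables, so the new polynomial is again
non-zero. For almost every $b\in\BC^{k+1}$, it is then a non-zero polynomial
in $\theta$. The admissible $b$ form a non-empty open set, and there are only
countably many $E$. We can thus choose an admissible $b$ that works for all
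$E$, and afterwards a number $\theta\in\BT\setminus\{1\}$ at which no
$\Delta_E$ vanishes.

For this choice, the monomials with exponents in $E$ span
$\BC[z]/(p_1p_\theta)$. Evaluation at the $2N$ simple zeros of $p_1p_\theta$
identifies this space with $\BC^{2N}$.
\end{proof}

\begin{theorem}[Full-spark completion]\label{thm:completion}
Let $(a,b)$ and $\theta$ be as in Corollary~\ref{cor:zeros}. For every integer
$d\ge Z$, there is a unitary system in $\BC^d$ with distinct nodes including
$\Lambda_1\cup\Lambda_\theta$ whose entire orbit $\{A^\ell\phi\}_{\ell\ge0}$
has full spark.
\end{theorem}

\begin{proof}
We have $d\ge Z\ge3N$. Assume that $s<d$ nodes on $\BT$ have been chosen such
that $(\lambda_j^\ell)_{0\le j<s,\,\ell\in E}$ has rank $s$ for every
$E\subset\BN_0$ with $|E|=d$. By Corollary~\ref{cor:zeros}, this holds for the
$s=2N$ nodes in $\Lambda_1\cup\Lambda_\theta$. For each $E$, we pick a
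non-zero polynomial $f_E$ with exponents in $E$ that vanishes at these $s$
nodes. We then choose $\lambda_s\in\BT$ outside the countably many zeros of
the $f_E$. The new row $(\lambda_s^\ell)_{\ell\in E}$ is not a linear
combination of the previous rows, because it does not annihilate the
coefficient vector of $f_E$. The rank thus grows to $s+1$ for all $E$.
Repeating this until $s=d$ proves the assertion.
\end{proof}

\begin{remark}
The factor $1/4$ in $Z$ is optimal. If we replace $m$ in \eqref{eq:c} by an
integer $\mu\ge1$ with $\mu k\le N-2$, the proof of
Theorem~\ref{thm:pulses}(i) gives $(\mu+1)(N-\mu k-1)$ zeros. For
$\mu=\lfloor N/(2k)\rfloor$ and $N/k\to\infty$, this is $(1+o(1))N^2/(4k)$. No
essentially smaller dimension therefore admits a full-spark completion.
\end{remark}

\section{Limits of Phase Retrieval via Polarization}\label{sec:limits}

As a benchmark, we first record the best possible length, which is also the
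typical one. The proof uses standard arguments of the kind found in
\cite{BCE06,CEHV15}.

\begin{proposition}[Typical systems]\label{prop:generic}
For no dynamical frame of length $L\le2d-3$ does $M_{L,0}$ recover every
signal. The $6d-8$ samples $M_{2d-2,0}$ recover every signal for almost every
pair $(A,\phi)$ and for almost every unitary system \eqref{eq:system}.
\end{proposition}

\begin{proof}
If $L\le 2d-3$, there are non-zero $x$ and $y$ with $u=0$ on $[0,d-2]$ and
$v=0$ on $[d-2,L-1]$. They are linearly independent by the frame property, and
$x+y$ and $x-y$ have the same samples by Lemma~\ref{lem:gaps}.

Now let $L=2d-2$. Almost every system of either kind gives a frame, and then
linearly dependent signals with the same samples agree up to global phase. For
independent $x$ and $y$, the equations \eqref{eq:cas} only depend on the plane
spanned by $x$ and $y$. Since the Grassmannian of planes is projective, the
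pairs $(\bar A,\bar\phi)$ for which some plane solves \eqref{eq:cas} form an
algebraic set. It suffices to find a diagonal matrix that, together with
$\phi=(1,\dots,1)^{\mathrm T}$, lies outside this set.

For $A=\diag(1,2,\dots,2^{d-1})$, we have $u_\ell=f(2^\ell)$ and
$v_\ell=g(2^\ell)$ with non-zero polynomials $f$ and $g$. After changing the
basis of the plane, $\deg f<\deg g\le d-1$. Comparing leading coefficients, we
see that $f(t)g(2t)-f(2t)g(t)$ is non-zero. This polynomial has degree at most
$2d-3$ and vanishes at $t=0$. Hence it cannot vanish at all the $2d-3$ points
$2^\ell$ with $0\le\ell\le L-2$.
\end{proof}

We come to the main result. Full spark does not prevent ambiguities until
nearly twice the typical length, and jumps of length $o(d)$ do not change
this.

\begin{theorem}[Lower bound under full spark]\label{thm:main}
Let $J\ge0$, and let
\[
  d\le L\le4d-16\sqrt{(J+2)\,d}.
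\]
Then there are a unitary matrix $A\in\BC^{d\times d}$, a vector
$\phi\in\BC^d$, and non-zero orthogonal signals $x,y\in\BC^d$ such that the
entire orbit $\{A^\ell\phi\}_{\ell\ge0}$ has full spark and
$M_{L,J}(x)=M_{L,J}(y)$. The two signals even satisfy \eqref{eq:filters}.
\end{theorem}

\begin{proof}
We put
\[
  k:=J+2,\qquad t:=2\sqrt{d/k},\qquad m:=\lfloor t\rfloor-4.
\]
The assumption $d\le 4d-16\sqrt{kd}$ means $t\ge32/3$, so $m\ge6$. The
parameters of Theorem~\ref{thm:pulses} become $n=mk$ and $N=(m+1)k$, and thus
\[
  Z=\frac{(m+4)^2k}4\le\frac{t^2k}4=d.
\]
Theorem~\ref{thm:completion} provides a unitary system in $\BC^d$ with a
full-spark orbit whose nodes include $\Lambda_1\cup\Lambda_\theta$. Since
$m>t-5$, we further have
\[
  (m+2)\,n=m(m+2)k>(t-5)(t-3)k>t^2k-8tk=4d-16\sqrt{kd}\ge L.
\]
The signals $x$ and $y$ are now given by Corollary~\ref{cor:amb}.
\end{proof}

\begin{corollary}[Quadratically many samples]\label{cor:quadratic}
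Let $2\le\kappa<4$, $d\ge4$, and $L:=\lfloor\kappa d\rfloor$. Let $J_*$ be the
least $J\ge0$ such that $M_{L,J}$ recovers every signal for every full-spark
dynamical frame of length $L$ in $\BC^d$. Then
\[
  \frac{(4-\kappa)^2}{256}\,d-2<J_*<\frac d4+1.
\]
For fixed $\kappa$ and $d\to\infty$, the number of samples in $M_{L,J_*}$ is
thus of exact order $d^2$.
\end{corollary}

\begin{proof}
If $J+2\le(4-\kappa)^2d/256$, then $L\le4d-16\sqrt{(J+2)d}$, and
Theorem~\ref{thm:main} applies. For the upper bound, use $L\ge2d$ and
Theorem~\ref{thm:BH}(ii) with $J+1=\lceil(d+1)^2/(4d)\rceil$, for which
$J<d/4+1\le d-2$.
\end{proof}

\begin{remark}
Because of \eqref{eq:filters}, the ambiguity in Theorem~\ref{thm:main}
survives if we add any number of sampling vectors from
$\Span\{\phi,A\phi,\dots,A^{J+1}\phi\}$ at the times $0,\dots,L-2$. Moreover,
the unitary Fourier matrix transforms \eqref{eq:system} into a circulant
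matrix and a multiple of a unit vector. The example can hence be realized as a
repeated all-pass convolution observed at a single position.
\end{remark}

If we omit the completion step, the same pulse trains nearly reach the length
in Theorem~\ref{thm:BH}(i). The resulting frames do not have full spark, but
for large $d$ they still span after the erasure of almost three quarters of
their elements.

\begin{theorem}[Lower bound for erasure-robust frames]\label{thm:quarter}
Let $d\ge8$ be even, let $0\le J\le d/2-4$, and let
\[
  L:=\frac{(d-2J)(d-2)}4+1.
\]
Then there is a unitary system in $\BC^d$ such that any
$\lceil(d+6)^2/16\rceil$ elements of its orbit span $\BC^d$, and such that two
non-zero orthogonal signals have the same samples $M_{L,J}$. For $J=0$, the
length is $L=d^2/4-d/2+1$.
\end{theorem}

\begin{proof}
Take $k:=1$ and $m:=d/2-J-2\ge2$, so that $n=d/2-1$, $N=d/2$, and
$Z=(d+6)^2/16$. The $d$ nodes $\Lambda_1\cup\Lambda_\theta$ from
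Corollary~\ref{cor:zeros} give the spanning property. Since $(m+2)n+1=L$,
Corollary~\ref{cor:amb} gives the signals.
\end{proof}

Finally, we replace full spark by a spectral condition. We call $A$
\emph{non-degenerate} if it is invertible and no quotient of two distinct
eigenvalues is a root of unity. For this class and $J=0$, the worst case can
be determined exactly.

\begin{theorem}[Non-degenerate spectra]\label{thm:nondeg}
\leavevmode
\begin{enumerate}
\item[(i)] Let $A$ be non-degenerate, and let $\{A^\ell\phi\}_{\ell=0}^{L-1}$
  be a frame with $L\ge\binom d2+1$. Then $M_{L,0}$ recovers every signal.
\item[(ii)] Let $d\ge3$, $0\le J\le(d-3)/2$, and $L:=\binom d2-Jd$. Then there
  is a dynamical frame of length $L$ with non-degenerate $A$ for which
  $M_{L,J}$ does not recover every signal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x$ and $y$ have the same samples. By the frame property, we may
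assume $x\ne0$. The Casoratian
\[
  W_\ell=\bigl\langle x\wedge y,\ (\wedge^2A)^\ell(\phi\wedge A\phi)
  \bigr\rangle
\]
satisfies a linear recurrence of order $\binom d2$ by the Cayley--Hamilton
theorem. Because of \eqref{eq:cas}, it vanishes identically. By the
Skolem--Mahler--Lech theorem \cite{EPSW03}, a non-zero, non-degenerate linear
recurrence sequence has only finitely many zeros. Applying this to $u$, we get
$v_\ell=\omega u_\ell$ for all large $\ell$ with a constant $\omega$. Any $d$
consecutive elements of the orbit span $\BC^d$, so $y=\omega x$. The
magnitudes in \eqref{eq:samples} force $|\omega|=1$.

(ii) Let $\tau$ be transcendental, and consider the recurrence
\begin{equation}\label{eq:trinomial}
  u_{\ell+d}=u_{\ell+1}+\tau u_\ell\qquad(\ell\in\BZ).
\end{equation}
Let $A^*$ be its companion matrix, which maps $(u_0,\dots,u_{d-1})$ to
$(u_1,\dots,u_d)$, and let $\phi$ be the first unit vector. Then
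$\phi,\dots,A^{d-1}\phi$ is the standard basis, and the coefficient sequences
are exactly the solutions of \eqref{eq:trinomial}. The matrix $A$ is
invertible. If $\lambda$ and $\zeta\lambda$ were zeros of $z^d-z-\tau$ with a
root of unity $\zeta\ne1$, then $(1-\zeta^d)\lambda^{d-1}=1-\zeta$, so
$\lambda$ and $\tau$ would be algebraic. Thus $A$ is non-degenerate.

Let $u$ be the solution with $u_0=\dots=u_{d-2}=0$ and $u_{d-1}=1$, and put
$v_\ell:=u_{\ell-h}$ with $h:=\lfloor d/2\rfloor$. Since $u_{h-1}=0$ and
$v_{h-1}=u_{-1}=1/\tau$, the corresponding signals $x$ and $y$ are linearly
independent. By induction, the supports of $u$ and $v$ in $\BN_0$ are
contained in $\bigcup_{q\ge1}I_q$ and $\bigcup_{q\ge0}I_q'$, respectively,
where
\[
  I_q:=[q(d-1),\,qd-1],\qquad I_q':=I_q+h\quad(q\ge1),\qquad I_0':=[0,h-1].
\]
Ordered by their first elements, these intervals are
$I_0',I_1,I_1',I_2,\dots$, and for $q\ge1$ we have
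\[
  \min I_q-\max I_{q-1}'-1=d-h-q,\qquad \min I_q'-\max I_q-1=h-q.
\]
If the first of these numbers is at most $J$, then
\[
  \min I_q\ge(d-h-J)(d-1)\ge(d/2-J)(d-1)=L+J.
\]
If the second one is at most $J$, then
\[
  \min I_q'\ge(h-J)(d-1)+h=(h-J)d+J\ge L+J.
\]
Every interval other than $I_0'$ that begins in $[0,L+J-1]$ is therefore
separated from its predecessor by at least $J+1$ common zeros of $u$ and $v$.
We cut $[0,L+J-1]$ at the beginning of each of these gaps. On every resulting
piece, $u$ or $v$ vanishes, so $u-v=\pm(u+v)$. By Lemma~\ref{lem:gaps}, the
linearly independent signals $x+y$ and $x-y$ have the same samples.
\end{proof}

\end{document}
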